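# Model-free stochastic LQR with additive noise and few multiplicative noises: linearly many Gaussian experiments suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to learn the linear quadratic regulator (LQR) of an unknown system with $n$ states, $m$ inputs, $M$ unmeasured multiplicative noises and additive noise. The weights are positive definite, the noises have bounded fourth moments, and the data are independent one-step transitions from Gaussian states and inputs. For $n\ge2$, a sensitivity parameter $\kappa\ge 8$ and small relative excess cost $\varepsilon$, the minimax number of transitions is of order $\kappa^2(n+m)\min\{M,n\}^2/\varepsilon$. For fixed $M$ this is linear in the dimension, whereas regression on second moments needs quadratically many transitions. If transitions from rest are also available, a spectral procedure followed by two semidefinite programs attains this rate in polynomial time, up to a logarithm and a polynomial in $M$. It needs no stabilizing controller and no identifiability assumption. Without transitions from rest, an unknown additive noise covariance can hide a multiplicative noise from all low-degree polynomials until the sample size is nearly quadratic.

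## 1. Introduction

For linear systems with additive noise, least squares estimates the dynamics in spectral norm from a number of transitions proportional to $n+m$ (Dean et al., 2020). The excess LQR cost is quadratic in the estimation error (Mania et al., 2019).

Under multiplicative noise, the optimal gain also depends on the matrices through which the noise enters. This problem has been treated by policy gradient (Gravell et al., 2021), Q-learning (Lai et al., 2023) and least-squares identification (Xing et al., 2022; Coppens & Patrinos, 2022). The last of these proves an excess cost inversely proportional to the sample size. Q-learning and identification both regress on second moments of the state and input. Without prior knowledge of the noise matrices, such a regression is singular until $(n+m)(n+m+1)/2$ transitions are available. The same count appears in the excitation condition of Liu and Wang (2026), even for one noise channel.

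Guo, Jiang and Zhang (2025) proposed a non-iterative semidefinite programming (SDP) design for a scalar multiplicative noise together with additive noise. It uses short experiments, a rank condition of order only $n+m$, and no noise measurements. They report a sample size $\tilde O((n+m)^2/e^2)$ for Frobenius gain error $e$. Their moment identity places the multiplicative variance term in all entries of a data Gram matrix, although independence in time confines it to the diagonal, so we do not rely on their analysis. Their proposal does raise a basic question: when there are few noise channels, is the amount of data needed in the additive case still enough?

This paper answers the question for independent Gaussian experiments, under Assumptions 1 and 2 below. The contributions are as follows.

1) A polynomial-time algorithm learns an $\varepsilon$-optimal gain from $\mathrm{poly}(M)\,\kappa^2(n+m)\log(n+m)/\varepsilon$ transitions, some of them from rest (Theorem 2). Its basis is a deterministic result: the second-moment operator can be reconstructed from a dimension-free number of noisy matrix queries, with error linear in the query error (Theorem 1).

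2) For $n\ge2$, $\kappa\ge8$ and $\varepsilon\le1/80$, the minimax sample size is determined up to absolute constants, jointly in $n,m,M,\kappa,\varepsilon$ (Theorem 3). The estimator attaining it uses exhaustive search and needs no transitions from rest.

3) For $n=m$ and $M=1$, with unknown additive covariance and no transitions from rest, learning the gain solves a testing problem on which low-degree polynomials need nearly $n^2$ samples (Theorem 4).

Two other lines of work are related. Low-rank covariance estimation from quadratic measurements (Chen et al., 2015; Cai & Zhang, 2015) uses a number of measurements proportional to the length of the random vector, which here would be $n(n+m)$. Mele and Bittel (2025) learn completely positive maps of low Kraus rank, but from coherent quantum access.

*Notations.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_*$ the nuclear norm. $\mathcal S^n$ is the space of symmetric matrices, $\operatorname{sym}X=(X+X^\top)/2$, and $\oplus$ is the direct sum. $\Pi_{\mathcal A}$ is the orthogonal projector onto $\mathcal A$, and $\Pi^\perp=I-\Pi$. The letters $C,c$ denote positive absolute constants. A map $P\mapsto\sum_iU_i^\top PU_i$ is *completely positive* (CP). For a linear map $\mathcal E:\mathcal S^n\to\mathcal S^d$, put
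$$\|\mathcal E\|_\infty=\max_{\|P\|\le1}\|\mathcal E(P)\|,\qquad \|\mathcal E\|_\pi=\inf\Big\{\sum_i\|U_i\|\|V_i\|:\ \mathcal E(P)\equiv\sum_i\operatorname{sym}(U_i^\top PV_i)\Big\}.$$
Clearly $\|\mathcal E\|_\infty\le\|\mathcal E\|_\pi$.

## 2. Problem formulation and preliminaries

Consider the system
$$x_{k+1}=Ax_k+Bu_k+\sum_{l=1}^M(A_lx_k+B_lu_k)v_k^l+w_k, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $M\ge1$. Write
$$d=n+m,\quad r=M+1,\quad D_0=[A\ \ B],\quad D_l=[A_l\ \ B_l],\quad \Theta=D_0+\sum_{l=1}^Mv^lD_l,$$
and $z=\operatorname{col}(x,u)$. Sums over $l$ run from $0$ to $M$ from now on.

**Assumption 1.** The sequences $(v_k)$ and $(w_k)$ are i.i.d., centered, and independent of each other and of $x_0$. Moreover $\mathbb Evv^\top=I$, $\mathbb Eww^\top=\Sigma$, and for some $\nu>0$,
$$\mathbb E\big(|\Theta^\top a|^2+(a^\top w)^2\big)^2\le\nu^2\quad\text{for every unit vector }a.$$

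For Gaussian noises one may take $\nu=\sqrt3\,(\|\sum_lD_lD_l^\top\|+\|\Sigma\|)$, so $\nu$ contains no factor of the dimension.

Let $W=Q\oplus R$ be the weight and $\alpha\in(0,1]$ the discount factor. The second-moment operator is
$$T(P)=\sum_lD_l^\top PD_l .$$
For a gain $L$, put $\bar L=\operatorname{col}(I,L)$, $W_L=\bar L^\top W\bar L$ and $T_L(P)=\bar L^\top T(P)\bar L$. The *cost matrix* of $L$ is
$$P_L=\sum_{k\ge0}(\alpha T_L)^k(W_L),$$
and $L$ has *finite cost* if this series converges. For $\alpha<1$ the discounted cost is $\operatorname{Tr}\big(P_L(\mathbb Ex_0x_0^\top+\frac{\alpha}{1-\alpha}\Sigma)\big)$. For $\alpha=1$ the average cost is $\operatorname{Tr}(P_L\Sigma)$.

**Assumption 2.** $Q\succ0$, $R\succ0$, and some gain has finite cost. The optimal cost matrix $P^*$ (see Lemma 2) satisfies
$$\alpha\nu\|P^*\|/\lambda_{\min}(W)\le\kappa,\qquad\text{where }\kappa\ge1 .$$

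**Definition 1.** A gain is *$\varepsilon$-optimal* if it has finite cost and $P_L\preceq(1+\varepsilon)P^*$.

We have $P_L-T_L(P_L)=(W_L-(1-\alpha)P_L)/\alpha$. Hence an $\varepsilon$-optimal gain is mean square stabilizing whenever $(1+\varepsilon)(1-\alpha)P^*\prec Q$, and in particular when $\alpha=1$.

An *excited transition* is a pair $(z,y)$ with $y=\Theta z+w$, where $z\sim N(0,I_d)$ is independent of the noises. A *rest transition* has $z=0$. Different transitions are independent.

**Problem 1.** Given $W,\alpha,M,\nu,\kappa$ and a batch of transitions, find an $\varepsilon$-optimal gain. The matrices $D_l$, the covariance $\Sigma$ and the noise laws are unknown. This is the sense in which the design is model-free.

We use the following result.

**Lemma 1** (Minsker, 2018). Let $Y_1,\dots,Y_N$ be i.i.d. symmetric $p\times p$ matrices with $\|\mathbb EY_1^2\|\le\sigma^2$. Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ act on eigenvalues, and let $\theta=\delta/\sigma^2$. Then
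$$\mathbb P\Big(\Big\|\frac1{N\theta}\sum_i\psi(\theta Y_i)-\mathbb EY_1\Big\|\ge\delta\Big)\le2p\,e^{-N\delta^2/(2\sigma^2)}.$$

## 3. Model-based SDP with an inexact model

Let $\Psi:\mathcal S^n\to\mathcal S^d$ be a CP map, regarded as a model of $T$. Eliminating the Q-function variable from the dual program of Guo et al. (2025) gives the following standard SDP.

**Problem 2.** Maximize $\operatorname{Tr}P$ over $P\in\mathcal S^n$ subject to $W+\alpha\Psi(P)\succeq P\oplus0$.

For an optimal point $\hat P$, define
$$\hat F=W+\alpha\Psi(\hat P),\qquad\hat L=-\hat F_{22}^{-1}\hat F_{21}. \tag{2}$$
Write $\mathscr P(F)=F_{11}-F_{12}F_{22}^{-1}F_{21}$. The next lemma is classical.

**Lemma 2.** Suppose that $W\succ0$ and that some gain has finite cost for $\Psi$. Then $P=\mathscr P(W+\alpha\Psi(P))$ has a unique solution $\hat P\succeq0$. It is the unique optimal point of Problem 2. For the model $\Psi$, it is the cost matrix of $\hat L$ and the least of all cost matrices.

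*Proof.* Cost matrices in this proof refer to $\Psi$. Finite cost implies $(\alpha\Psi_L)^k\to0$, because $W_L\succ0$. Iterating an inequality therefore gives two facts.

(a) If $X\succeq0$ and $X-\alpha\Psi_L(X)\succeq\gamma W_L$ with $\gamma>0$, then $L$ has finite cost and $P_L\preceq X/\gamma$.

(b) If $L$ has finite cost and $X-\alpha\Psi_L(X)\preceq W_L$, then $X\preceq P_L$.

By (b), every feasible point lies below every cost matrix. Since $\mathscr P(F)=\min_L\bar L^\top F\bar L$, the iteration $P\leftarrow\mathscr P(W+\alpha\Psi(P))$ started at $0$ is increasing and is bounded by any cost matrix. Its limit is a solution. Any positive semidefinite solution is feasible and, by (a) and (b), equals the cost matrix of its gain (2). All claims follow. ∎

For $\Psi=T$, denote these objects by $P^*,F^*,L^*$. Completing the square gives, for every $L$ of finite cost,
$$P_L-P^*=\sum_{k\ge0}(\alpha T_L)^k\big((L-L^*)^\top F^*_{22}(L-L^*)\big)\succeq(L-L^*)^\top R(L-L^*). \tag{3}$$

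**Proposition 1.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. If $\Psi$ is CP and
$$\|\Psi-T\|_\infty\le\frac{\nu\sqrt\varepsilon}{4\kappa}, \tag{4}$$
then Problem 2 has a unique optimal point, and $\hat L$ is $\varepsilon$-optimal for (1).

*Proof.* Put $\eta=\sqrt\varepsilon/4$. For symmetric $X$,
$$\pm\alpha(\Psi-T)(X)\preceq\eta\,\frac{\|X\|}{\|P^*\|}\,W.$$
Hence $P^*-\alpha\Psi_{L^*}(P^*)\succeq(1-\eta)W_{L^*}$. By (a), Lemma 2 applies and $\hat P\preceq P^*/(1-\eta)$.

Set $\hat W=W+\alpha(\Psi-T)(\hat P)$ and $\eta'=\eta/(1-\eta)\le1/3$. Then
$$\pm(\hat W-W)\preceq\eta'W,\qquad\hat F=\hat W+\alpha T(\hat P).$$
Thus $\hat P$ solves the Riccati equation of the true system with weight $\hat W$. In particular, (a) shows that $\hat L$ has finite cost for $T$.

We finish with the Kantorovich-type argument familiar from weighted least squares. Fix $x_0$ and set $w=0$. The adapted trajectories $(z_k)$ of (1) with $\sum\alpha^k\mathbb E|z_k|^2<\infty$ form an affine space. Write $\langle z,z'\rangle_W=\sum\alpha^k\mathbb Ez_k^\top Wz_k'$.

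By completion of squares, the trajectory $z^*$ of $L^*$ minimizes the $W$-norm on this space, and the trajectory $\hat z$ of $\hat L$ minimizes the $\hat W$-norm. So $e=\hat z-z^*$ satisfies $\langle z^*,e\rangle_W=\langle\hat z,e\rangle_{\hat W}=0$, and
$$\|e\|_W^2=\langle\hat z,e\rangle_W-\langle\hat z,e\rangle_{\hat W}\le\eta'\|\hat z\|_W\|e\|_W .$$
Therefore $\|\hat z\|_W^2=\|z^*\|_W^2+\|e\|_W^2\le\|z^*\|_W^2+\eta'^2\|\hat z\|_W^2$. Since $x_0$ is arbitrary,
$$P_{\hat L}\preceq P^*/(1-\eta'^2)\preceq(1+2\eta^2)P^*\preceq(1+\varepsilon)P^*. \qquad∎$$

## 4. Model-free implementation of the SDP design

It remains to construct a CP map satisfying (4) from few transitions.

### 4.1 Moment queries

For $a\in\mathbb R^n$ and $b\in\mathbb R^d$, let $f(a,b)=(a^\top D_lb)_l\in\mathbb R^r$. A *query* asks for one of the following matrices, at unit vectors $a,a',b,b'$:
$$V_0=\sum_lD_lD_l^\top,\qquad U(a,a')=\operatorname{sym}\sum_lD_l^\top aa'^\top D_l,\qquad V(b,b')=\operatorname{sym}\sum_lD_lbb'^\top D_l^\top,$$
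$$\Lambda(a,b)=\sum_l\big[(a^\top D_lb)D_l+D_lba^\top D_l\big].$$
Answers carry a hat. An answer is *$\delta$-accurate* if its spectral error is at most $\delta$. We also require $\hat V_0,\hat U,\hat V$ to be symmetric, and $\hat U,\hat V$ to have rank at most $2r$.

**Lemma 3.** Let Assumption 1 hold, $0<\delta\le\nu$ and $0<\beta<1$. Any fixed query can be answered $\delta$-accurately, with probability at least $1-\beta$ and in polynomial time, from $Cd(\nu/\delta)^2\log(d/\beta)$ excited transitions. The query $V_0$ also uses the same number of rest transitions.

*Proof.* Let $H=zz^\top-I$. Gaussian moments give $\mathbb E[(g^\top z)(h^\top z)H]=gh^\top+hg^\top$. The terms containing $w$ vanish when multiplied by $H$ and averaged over $z$. Hence
$$U(a,a')=\tfrac12\mathbb E[(a^\top y)(a'^\top y)H],\qquad V(b,b')=\tfrac12\mathbb E[(b^\top Hb')yy^\top],$$
$$\Lambda(a,b)=\mathbb E[(a^\top y)\,yb^\top H],\qquad V_0=\mathbb E[yy^\top]-\Sigma .$$
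Given the noises, $p^\top y$ is Gaussian with second moment $|\Theta^\top p|^2+(p^\top w)^2$. Hölder's inequality and Assumption 1 therefore give, for unit vectors,
$$\mathbb E\big[(p^\top y)^2(p'^\top y)^2\big(1+(q^\top Hq')^2\big)\big]\le C\nu^2. \tag{5}$$
So each random matrix $Y$ above satisfies $\mathbb E(p^\top Yq)^2\le C\nu^2$ for all unit $p,q$. The same holds for $ww^\top$, which a rest transition supplies. Summing over a basis bounds $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ by $Cd\nu^2$.

Apply Lemma 1 with accuracy $\delta/2$, using $\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$ in the rectangular case. The matrices $U,V$ have rank at most $2r$, so truncating their estimates to that rank at most doubles the error. ∎

### 4.2 Reconstruction algorithm

The difficulty is visible in the identity
$$p^\top\Lambda(a,b)q=f(a,b)^\top f(p,q)+f(p,b)^\top f(a,q). \tag{6}$$
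The first term would reveal a linear combination of the $D_l$. The second can be equally large, and in general the two are not separately identifiable (Xing et al., 2022). We suppress the second term by setting aside small subspaces $\mathcal A\subseteq\mathbb R^n$ and $\mathcal B\subseteq\mathbb R^d$.

To *screen* a unit vector $a\in\mathbb R^n$, add to $\mathcal B$ the eigenvectors of $\hat U(a,a)$ with eigenvalue above $\delta$. To screen $b\in\mathbb R^d$, enlarge $\mathcal A$ in the same way using $\hat V(b,b)$. Since $U(a,a)$ and $V(b,b)$ have rank at most $r$, each screening with an accurate answer adds at most $r$ dimensions. From then on,
$$|f(a,q)|^2\le2\delta\ \text{ for unit }q\perp\mathcal B,\qquad|f(p,b)|^2\le2\delta\ \text{ for unit }p\perp\mathcal A. \tag{7}$$

Set
$$K=10r^3,\qquad\lambda=2\cdot10^4r^7\delta.$$
Write $\bar X=\Pi_{\mathcal A}^\perp X\Pi_{\mathcal B}^\perp$ for the compression to the complements of the current subspaces.

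**Algorithm 1 (sweep).** Start from given $\mathcal A,\mathcal B$ and an empty list. After $t$ steps, the list contains pivots $(a_j,b_j)$ and answers $X_j=\hat\Lambda(a_j,b_j)$ for $j\le t$. Define the $t\times t$ matrices
$$\hat\Gamma_{jj}=\tfrac12a_j^\top X_jb_j,\qquad\hat\Gamma_{ij}=\hat\Gamma_{ji}=a_j^\top X_ib_j\ \ (i<j),\qquad S=(\hat\Gamma+\lambda I)^{-1}.$$
Repeat the following $K$ times, stopping early if $\mathcal A^\perp$ or $\mathcal B^\perp$ is zero.

1. Choose a unit $a\perp\mathcal A$ maximizing the quadratic form of
$$\Pi_{\mathcal A}^\perp\Big(\hat V_0-\sum_q\hat V(q,q)\Big)\Pi_{\mathcal A}^\perp-\sum_{i,j}S_{ij}\bar X_i\bar X_j^\top,$$
where $q$ runs over an orthonormal basis of $\mathcal B$.
2. Choose a unit $b\perp\mathcal B$ maximizing the quadratic form of
$$\Pi_{\mathcal B}^\perp\hat U(a,a)\Pi_{\mathcal B}^\perp-\sum_{i,j}S_{ij}\bar X_i^\top aa^\top\bar X_j .$$
3. Append $(a,b)$ and $\hat\Lambda(a,b)$ to the list. Screen $a$ and $b$.

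A sweep recovers $T$ on the complements of the subspaces. Blocks of $T$ with exactly one index inside the subspaces need a second sweep, because (7) alone controls them only to order $\sqrt\delta$.

Let $\mathcal A_1\subseteq\mathcal A_2$ and $\mathcal B_1\subseteq\mathcal B_2$ be the subspaces after the two sweeps. Put $\Pi=\Pi_{\mathcal A_2}$ and $\Pi'=\Pi_{\mathcal B_2}$. For an $n\times d$ matrix $X$, define
$$X^\circ=\Pi^\perp X\Pi'^\perp,\qquad X^\flat=\Pi_{\mathcal A_1}X\Pi'^\perp+\Pi^\perp X\Pi_{\mathcal B_1},$$
$$X^\sharp=(\Pi-\Pi_{\mathcal A_1})X\Pi'^\perp+\Pi^\perp X(\Pi'-\Pi_{\mathcal B_1}).$$

In $T(P)$, insert $I=\Pi+\Pi^\perp$ on both sides of $P$, and $I=\Pi'+\Pi'^\perp$ on both outer sides. Collecting the five terms that have at least three complementary projectors gives
$$T(P)=\sum_l\operatorname{sym}\big[D_l^{\circ\top}P\,(D_l^\circ+2D_l^\sharp+2D_l^\flat)\big]+T_0(P). \tag{8}$$
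With $P_1=\Pi P\Pi^\perp+\Pi^\perp P\Pi$, the other eleven terms are
$$T_0(P)=T(\Pi P\Pi)+\operatorname{sym}\big[(2I-\Pi')T(P_1)\Pi'\big]+\Pi'T(\Pi^\perp P\Pi^\perp)\Pi'.$$
Since $T(ap^\top+pa^\top)b=\Lambda(a,b)^\top p$, this equals
$$\begin{aligned}T_0(P)={}&\sum_{a,a'}(a^\top Pa')\,U(a,a')+\sum_{a,b}\operatorname{sym}\big[(2I-\Pi')\Lambda(a,b)^\top\Pi^\perp Pab^\top\big]\\&+\sum_{b,b'}\operatorname{Tr}\big(P\,\Pi^\perp V(b,b')\Pi^\perp\big)\operatorname{sym}(bb'^\top).\end{aligned} \tag{9}$$
Here $a,a'$ run over an orthonormal basis of $\mathcal A_2$, and $b,b'$ over one of $\mathcal B_2$.

**Algorithm 2 (model-free SDP algorithm).**

1. Query $V_0$. Run a sweep from $\mathcal A=\{0\}$, $\mathcal B=\{0\}$, obtaining $\mathcal A_1,\mathcal B_1,X^{(1)}_j,S^{(1)}$.
2. Screen every vector of an orthonormal basis of $\mathcal A_1$ and of $\mathcal B_1$.
3. Run a second sweep from the resulting subspaces, obtaining $\mathcal A_2,\mathcal B_2,X^{(2)}_j,S^{(2)}$.
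4. Define $\hat T_0$ by inserting query answers into (9), and set
$$\hat T(P)=\hat T_0(P)+\sum_{i,j}S^{(1)}_{ij}\operatorname{sym}\big[X_i^{(1)\circ\top}P(X_j^{(1)\circ}+2X_j^{(1)\sharp})\big]+2\sum_{i,j}S^{(2)}_{ij}\operatorname{sym}\big[X_i^{(2)\circ\top}PX_j^{(2)\flat}\big].$$
5. With $\tau=5\cdot10^5r^{11}\delta$, find CP maps $\Psi,\Phi$ such that $\Psi=\hat T+\Phi$ on $\mathcal S^n$ and $\Phi(I)\preceq2\tau I$.
6. Solve Problem 2 and return $\hat L$.

Step 5 is an SDP, because the map $P\mapsto\sum_iU_i^\top PU_i$ depends linearly on the positive semidefinite matrix $\sum_i\operatorname{vec}(U_i)\operatorname{vec}(U_i)^\top$ of order $nd$.

With accurate answers, the dimensions satisfy
$$\dim\mathcal A_1,\ \dim\mathcal B_1\le10r^4,\qquad\dim\mathcal A_2,\ \dim\mathcal B_2\le20r^4+10r^5\le30r^5. \tag{10}$$
Hence at most $Cr^{10}$ queries are made. If this budget is exceeded or a step is undefined, the algorithm returns $0$.

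## 5. Robustness analysis

We first assume that all answers are $\delta$-accurate. The errors may otherwise be adversarial.

For a family $\mathbf X=(X_i)$ of matrices and a vector $\xi$, write $\mathbf X\xi=\sum_i\xi_iX_i$ and $\|\mathbf X\|=\max_{|\xi|=1}\|\mathbf X\xi\|$. For a matrix $G$, the family $\mathbf XG$ is defined column by column. Let $\diamond$ be any bilinear product with $\|X\diamond Y\|\le\|X\|\|Y\|$, and put
$$[\mathbf X,S,\mathbf Y]=\sum_{i,j}S_{ij}\,X_i\diamond Y_j .$$
Bilinearity and the singular value decomposition of $S$ give
$$[\mathbf XG,S,\mathbf YG']=[\mathbf X,GSG'^\top,\mathbf Y],\qquad\|[\mathbf X,S,\mathbf Y]\|\le\|S\|_*\|\mathbf X\|\|\mathbf Y\|. \tag{11}$$
Three products are used: $XY^\top$; $X^\top aa^\top Y$ for a unit vector $a$; and the map $P\mapsto\operatorname{sym}(X^\top PY)$, measured in $\|\cdot\|_\pi$.

Consider either sweep after $t$ steps. Let $\mathbf D=(D_l)$, $\mathbf X=(X_j)$, $g_j=f(a_j,b_j)$ and $G=[g_1\ \cdots\ g_t]$. Define
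$$\Omega_t=\lambda I_r+GG^\top,\qquad\mathbf Z=\sqrt\lambda\,\mathbf D\Omega_t^{-1/2},\qquad\mathbf E=\mathbf X-\mathbf DG .$$
The family $\mathbf Z$ is the part of the system that the pivots have not yet captured. The family $\mathbf E$ is the contamination of the answers. A linear map $\phi$ on matrices, applied to families member by member, is called *$s$-small* if
$$\|\phi\mathbf Z\|\le s\sqrt\lambda,\qquad\|\phi\mathbf E\|\le3K\delta s .$$

**Lemma 4.** If $\phi$ and $\phi'$ are $s$-small, then
$$\big\|[\phi\mathbf D,I,\phi'\mathbf D]-[\phi\mathbf X,S,\phi'\mathbf X]-[\phi\mathbf Z,I,\phi'\mathbf Z]\big\|\le21K^2\delta s^2 .$$

*Proof.* By (6) and (7), every entry of $\Delta=\hat\Gamma-G^\top G$ is at most $3\delta$ in absolute value. So $\|\Delta\|\le\theta:=3K\delta$. Since $\lambda\ge2\theta$, the matrix $S$ exists and $\|S\|\le1/\theta$.

Put $\mathbf Y=\mathbf D\Omega_t^{-1}G$ and $\mathbf E'=\mathbf E-\mathbf Y\Delta$. Then $\mathbf Y(G^\top G+\lambda I)=\mathbf DG$, so $\mathbf X=\mathbf YS^{-1}+\mathbf E'$. Also,
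$$[\mathbf Y,G^\top G+\lambda I,\mathbf Y]=[\mathbf D,I-\lambda\Omega_t^{-1},\mathbf D]=[\mathbf D,I,\mathbf D]-[\mathbf Z,I,\mathbf Z].$$
Expanding $[\mathbf X,S,\mathbf X]$ now gives
$$[\mathbf D,I,\mathbf D]-[\mathbf X,S,\mathbf X]-[\mathbf Z,I,\mathbf Z]=[\mathbf Y,\Delta,\mathbf Y]-[\mathbf Y,I,\mathbf E]-[\mathbf E,I,\mathbf Y]-[\mathbf E',S,\mathbf E'].$$
This identity remains true with $\phi$ applied on the left and $\phi'$ on the right.

We have $\mathbf Y=\lambda^{-1/2}\mathbf Z\Omega_t^{-1/2}G$ and $\|\Omega_t^{-1/2}G\|\le1$. Hence $\|\phi\mathbf Y\|\le s$ and $\|\phi\mathbf E'\|\le2\theta s$, and likewise for $\phi'$. By (11) and $t\le K$, the four terms contribute at most $(1+1+1+4)K\theta s^2$. ∎

Define
$$\ell_t=\|\bar{\mathbf Z}\|^2/\lambda=\max\big\{f(p,q)^\top\Omega_t^{-1}f(p,q):\ |p|,|q|\le1,\ p\perp\mathcal A,\ q\perp\mathcal B\big\}.$$
This sequence is nonincreasing, since $\Omega_t$ and the subspaces grow. By (6) and (7), $\|\bar E_j\|\le3\delta$ for each $j$. Hence the compression $X\mapsto\bar X$ is $\sqrt{1+\ell_t}$-small.

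**Lemma 5.** At the end of either sweep, $\ell_t\le3r$. In particular, the final compression of that sweep is $2\sqrt r$-small.

*Proof.* After an early stop, $\ell_t=0$. So assume that $K$ steps are made.

*Step 1: each pivot is nearly maximal.* By Lemma 4 and (10), the two matrices in Algorithm 1 differ from $\sum_l\bar Z_l\bar Z_l^\top$ and $\sum_l\bar Z_l^\top aa^\top\bar Z_l$, respectively, by at most
$$(1+30r^5)\delta+21K^2\delta(1+\ell_t)\le e:=\frac{\lambda(1+\ell_t)}{8r}.$$
The largest eigenvalue of $\sum_l\bar Z_l\bar Z_l^\top$ is at least $\lambda\ell_t$. For the chosen $a$, the matrix $\sum_l\bar Z_l^\top aa^\top\bar Z_l$ therefore has trace at least $\lambda\ell_t-2e$. It is positive semidefinite with rank at most $r$.

Put $\mu_{t+1}=g_{t+1}^\top\Omega_t^{-1}g_{t+1}$. The chosen $b$ then satisfies
$$\lambda\mu_{t+1}=\sum_l(a^\top\bar Z_lb)^2\ge\frac{\lambda\ell_t-2e}{r}-2e\ge\frac{\lambda(\ell_t-1)}{2r}.$$

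Suppose now that $\ell_K>3r$. Then $\mu_t\ge1$ and $\ell_{t-1}\le3r\mu_t$ for all $1\le t\le K$. Later pivots are admissible in the maximum defining $\ell_{t-1}$, so
$$g_j^\top\Omega_{t-1}^{-1}g_j\le3r\mu_t\qquad(j\ge t). \tag{12}$$

*Step 2: an early pivot is small.* The matrix $I+\lambda^{-1}(g_i^\top g_j)_{i,j\le r+1}$ has smallest eigenvalue $1$, because $g_j\in\mathbb R^r$. By the Woodbury identity, its Schur complement after eliminating the first $t-1$ indices is $I+(g_i^\top\Omega_{t-1}^{-1}g_j)_{i,j\ge t}$. It therefore factors as $\Xi\operatorname{diag}(1+\mu_t)\,\Xi^\top$, where $\Xi$ is unit lower triangular and
$$|\Xi_{jt}|=\frac{|g_j^\top\Omega_{t-1}^{-1}g_t|}{1+\mu_t}\le\sqrt{3r}\qquad(j>t)$$
by (12) and Cauchy–Schwarz. Substitution bounds the absolute row and column sums of $\Xi^{-1}$ by $(1+\sqrt{3r})^r$. Hence some $t\le r+1$ satisfies
$$\mu_t\le\|\Xi^{-1}\|^2\le(1+\sqrt{3r})^{2r}\le(8r)^r .$$

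*Step 3: the determinant cannot keep doubling.* For this $t$, the determinant lemma, the arithmetic–geometric mean inequality and (12) give
$$2^{K-r}\le\prod_{j=t}^K(1+\mu_j)=\frac{\det\Omega_K}{\det\Omega_{t-1}}\le(1+3K\mu_t)^r\le\big(4K(8r)^r\big)^r .$$
Take binary logarithms and use $\log_2r\le r-1$. This gives $K\le r^3+5r^2+3.4r<10r^3$, a contradiction. ∎

**Theorem 1.** Let $D_0,\dots,D_M$ be arbitrary real $n\times d$ matrices, and let $\delta>0$. If all answers are $\delta$-accurate, then Steps 1–5 of Algorithm 2 are well defined, use at most $Cr^{10}$ queries, and produce a CP map with
$$\|\Psi-T\|_\infty\le3\tau=1.5\cdot10^6\,r^{11}\delta .$$

*Proof.* We first prove $\|\hat T-T\|_\pi\le\tau$ by comparing the terms of (8) with their estimates.

*First sweep.* The maps $\circ$ and $\sharp$ are contractions that factor through the final compression of the first sweep. For $\sharp$, note that its two blocks have orthogonal row spaces and orthogonal column spaces. By Lemma 5, both maps are $2\sqrt r$-small for this sweep.

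*Second sweep.* The map $\circ$ is its final compression, so it is $2\sqrt r$-small. We show the same for $\flat$.

Let $p\in\mathcal A_1$ be a unit vector, and let $q$ be a unit vector orthogonal to the subspace $\mathcal B$ obtained in Step 2 of Algorithm 2. Expand $p$ in the screened basis. Then (7) and (10) give
$$|f(p,q)|^2\le20r^4\delta. \tag{13}$$
The same holds with the roles of the two spaces exchanged. Hence
$$\|\mathbf Z^\flat\|\le\|\mathbf D^\flat\|\le\sqrt{20r^4\delta}\le\sqrt\lambda .$$
Let $(a_j,b_j)$ be a pivot of the second sweep. For unit $p\in\mathcal A_1$ and $q\perp\mathcal B_2$, equations (6), (7) and (13) give
$$|p^\top E_jq|\le\delta+|f(p,b_j)|\,|f(a_j,q)|\le\delta+\sqrt{20r^4\delta}\sqrt{2\delta}\le8r^2\delta .$$
The case $p\perp\mathcal A_2$, $q\in\mathcal B_1$ is symmetric. Thus $\|\mathbf E^\flat\|\le8r^2\sqrt K\delta\le6K\sqrt r\,\delta$, as required.

*The sum in (8).* For $s$-small maps, (11) gives $\|[\phi\mathbf Z,I,\phi'\mathbf Z]\|\le r\lambda s^2$. By Lemma 4, each of the pairs $(\circ,\circ)$, $(\circ,\sharp)$ and $(\circ,\flat)$ is therefore estimated with $\pi$-error at most $4r(21K^2\delta+r\lambda)$. Their weights are $1,2,2$, so the total error is at most $4.42\cdot10^5r^9\delta$.

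*The map $T_0$.* The error of an answer $\hat U$ or $\hat V$ is symmetric, with rank at most $4r$ and norm at most $\delta$. This remains true after compression by $\Pi^\perp$. Expand the error in unit eigenvectors $h$, and use
$$(a^\top Pa')hh^\top=(ah^\top)^\top P(a'h^\top),\qquad(h^\top Ph)\,bb'^\top=(hb^\top)^\top P(hb'^\top).$$
Each term of the first and third sums in (9) thus has $\pi$-error at most $4r\delta$. Each term of the second has $\pi$-error at most $2\delta$. By (10), $\|\hat T_0-T_0\|_\pi\le9000r^{11}\delta$. This proves $\|\hat T-T\|_\pi\le\tau$.

*Step 5 of the algorithm.* Write $(\hat T-T)(P)=\sum_i\operatorname{sym}(U_i^\top PV_i)$ with $\|U_i\|=\|V_i\|$ and $\sum_i\|U_i\|^2<2\tau$. Define the CP maps
$$\Phi_\pm(P)=\tfrac14\sum_i(U_i\pm V_i)^\top P(U_i\pm V_i).$$
Then $\hat T+\Phi_-=T+\Phi_+$ is CP and $\Phi_-(I)\prec2\tau I$, so Step 5 is feasible. Every feasible $\Phi$ is a positive map, so $\|\Phi\|_\infty=\|\Phi(I)\|\le2\tau$. Hence $\|\Psi-T\|_\infty\le3\tau$. ∎

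**Remark 1.** A sweep is a Nyström approximation with pivots chosen by ridge leverage (Alaoui & Mahoney, 2015). Step 3 of Lemma 5 is the usual log-determinant argument (Abbasi-Yadkori et al., 2011). Nyström methods need columns of a positive semidefinite kernel, here $f(a,b)^\top f(p,q)$, and this kernel is not identifiable. Screening and the second sweep allow the method to run on the observable sum (6), with error linear in $\delta$.

**Theorem 2.** Let Assumptions 1 and 2 hold, $0<\varepsilon\le1$ and $0<\beta<1$. Suppose that $N$ excited and $N$ rest transitions are available, where
$$N\ge C\,(M+1)^{32}\,\frac{\kappa^2(n+m)}{\varepsilon}\,\log\frac{(M+1)(n+m)}{\beta}.$$
Then Algorithm 2 with $\delta=\nu\sqrt\varepsilon/(6\cdot10^6r^{11}\kappa)$ returns an $\varepsilon$-optimal gain with probability at least $1-\beta$. It uses $\mathrm{poly}(N,d,M)$ arithmetic operations and eigendecompositions, and two SDPs of size polynomial in $d$. If $\Sigma$ is known, no rest transitions are needed.

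*Proof.* Split the data into $Cr^{10}$ blocks, and answer each query from a new block by Lemma 3. The arguments of a query depend only on earlier blocks, so the lemma applies conditionally. By a union bound, blocks of size $Cr^{22}\kappa^2d\log(rd/\beta)/\varepsilon$ make all answers $\delta$-accurate with probability at least $1-\beta$. On this event Theorem 1 gives (4), and Proposition 1 applies. ∎

**Remark 2.** All data are collected in advance, and no stabilizing controller is used. No rank, spectral gap or genericity condition is placed on the $D_l$. By (3),
$$\|\hat L-L^*\|_F^2\le\min\{n,m\}\,\varepsilon\|P^*\|/\lambda_{\min}(R).$$
For fixed $M$ and fixed conditioning, a small Frobenius error $e$ therefore needs $\tilde O((n+m)\min\{n,m\}/e^2)$ transitions. So Algorithm 2 achieves the order reported by Guo et al. (2025), and a smaller one when $m\ll n$.

## 6. Optimal sample complexity

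Fix $\alpha\in(0,1]$. Let $N^*(n,m,M,\kappa,\varepsilon)$ be the least $N$ with the following property. Some learner, given $N$ excited and $N$ rest transitions, solves every instance of Problem 1 satisfying Assumptions 1 and 2 with probability at least $2/3$. Computation is unrestricted.

**Theorem 3.** For $n\ge2$, $m,M\ge1$, $\kappa\ge8$ and $0<\varepsilon\le1/80$,
$$c\,\frac{\kappa^2(n+m)\min\{M,n\}^2}{\varepsilon}\le N^*\le C\,\frac{\kappa^2(n+m)\min\{M,n\}^2}{\varepsilon}.$$
The upper bound uses no rest transitions. The lower bound holds even if the noise laws are known.

*Proof. Upper bound.* Take $1/4$-nets of the unit spheres in $\mathbb R^n$ and $\mathbb R^d$, of sizes at most $9^n$ and $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin, 2018, Chapter 4).

The variable $\frac12(a^\top y)^2((b^\top z)^2-1)$ has mean $|f(a,b)|^2$. By (5), its variance is at most $C\nu^2$. Let $\delta\le\nu$. Estimate this mean by the median of $Cd$ block means, each from $C\nu^2/\delta^2$ transitions (see Lugosi & Mendelson, 2019). By Chebyshev's inequality, Hoeffding's inequality and a union bound, all estimates on the product of the nets are within $\delta$ with probability at least $2/3$.

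Choose any matrices $D'_0,\dots,D'_M$ whose values $|f'(a,b)|^2$ are within $\delta$ of all these estimates. The true matrices are one such choice. Applying the net bound in each variable gives $\big||f|^2-|f'|^2\big|\le8\delta$ at all pairs of unit vectors.

So $V(b,b)-V'(b,b)$ has norm at most $8\delta$ and rank at most $\min\{2r,n\}\le4\min\{M,n\}$. Consequently,
$$|b^\top(T-T')(P)b|=\big|\operatorname{Tr}\big(P(V(b,b)-V'(b,b))\big)\big|\le32\min\{M,n\}\,\delta\|P\|.$$
Take $\delta=\nu\sqrt\varepsilon/(128\kappa\min\{M,n\})$ and apply Proposition 1 with $\Psi=T'$.

*Lower bound, Step 1: the systems.* Put $s=\min\{M,\lfloor n/2\rfloor\}\ge\min\{M,n\}/3$. Split $x=\operatorname{col}(\xi,\zeta)$ with $\zeta\in\mathbb R^s$, and take $Q=I\oplus(\kappa/\alpha)I_s$ and $R=I$. For $\theta=\operatorname{col}(\theta_\xi,0,\theta_u)$ with $|\theta_\xi|,|\theta_u|\le1$, consider
$$\xi_{k+1}=w_k^\xi,\qquad\zeta_{k+1}=(s\kappa)^{-1/2}(\theta^\top z_k)\operatorname{col}(v_k^1,\dots,v_k^s)+w_k^\zeta .$$
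Here $v$ is standard Gaussian, $w^\xi\sim N(0,I/8)$, and $w^\zeta=\sqrt\sigma\,g$ with $g\sim N(0,I_s)$. The scalar $\sigma$ has density $\varphi^2$, where $\varphi$ is a fixed $C^1$ function supported in $[1/8,1/4]$. All these variables are independent.

Both $|\Theta^\top a|^2$ and $(a^\top w)^2$ have $L^2$ norm at most $\sqrt3/4$. So Assumption 1 holds with $\nu=1$. Substitution in the Riccati equation shows that $F^*=W+\theta\theta^\top$ and
$$P^*=\Big(I+\frac{\theta_\xi\theta_\xi^\top}{1+|\theta_u|^2}\Big)\oplus\frac\kappa\alpha I_s,\qquad L^*_\xi=-\frac{\theta_u\theta_\xi^\top}{1+|\theta_u|^2},$$
where $L_\xi$ denotes the block of a gain acting on $\xi$. Thus Assumption 2 holds. By (3), every $\varepsilon$-optimal gain satisfies $\|L_\xi-L_\xi^*\|^2\le2\varepsilon$.

*Step 2: a good gain reveals many signs.* Let $p=\max\{n-s,m\}\ge d/3$, $\gamma^2=80\varepsilon$ and $\omega\in\{\pm p^{-1/2}\}^p$. Set one of $\theta_\xi,\theta_u$ that has dimension $p$ equal to $\gamma\omega$. Set the other equal to the first coordinate vector.

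The first row or first column of $-L^*_\xi$ is then $\gamma\omega$ multiplied by a number that is at least $1/2$. Estimate the signs of $\omega$ from the same row or column of $-L_\xi$. Each wrong sign contributes at least $\gamma^2/(4p)$ to the squared error. So an $\varepsilon$-optimal gain makes at most $p/10$ errors. A successful learner therefore makes at most $\frac23\cdot\frac p{10}+\frac p3=0.4p$ errors in expectation.

*Step 3: few transitions do not reveal them.* Given $z$, the next value of $\zeta$ has the law of $\sqrt{\sigma+t}\,g$, where $t=(\theta^\top z)^2/(s\kappa)$. The laws of the other observations do not depend on $\theta$. By data processing, the squared Hellinger distance between the laws for $t$ and $t'$ is at most
$$\int\big(\varphi(\sigma-t)-\varphi(\sigma-t')\big)^2d\sigma\le(t-t')^2\int\varphi'^2 .$$
If $\omega$ and $\omega'$ differ in one sign, then
$$\mathbb E(t-t')^2\le\frac{3|\theta-\theta'|^2|\theta+\theta'|^2}{s^2\kappa^2}\le\frac{96\gamma^2}{ps^2\kappa^2}.$$
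Squared Hellinger distance is subadditive over independent observations, and it bounds the squared total variation distance. Hence, if $N\le c\,ps^2\kappa^2/\varepsilon$, the two laws of the data are within total variation $1/10$.

For uniform $\omega$, each sign is then misjudged with probability at least $0.45$. This is Assouad's argument (Tsybakov, 2009), and it contradicts Step 2. ∎

**Remark 3.** For fixed $M$, Theorem 2 is optimal in $n,m,\kappa,\varepsilon$ up to one logarithm. As $M$ grows to $n$, the minimax dimension factor increases from $n+m$ to $(n+m)n^2$.

The efficient algorithm uses information about $\Sigma$, while the exhaustive estimator does not. The last result gives evidence that this difference is unavoidable. Let $m=n$, $M=1$, $Q=R=I$ and $D_0=0$, and let $v$ be a uniform sign. Consider two laws for $N$ excited transitions.

- Under $\mathbb P_0$, $D_1=0$ and $w\sim N(0,I)$.
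- Under $\mathbb P_1$, draw independent uniform unit vectors $a,b_1,b_2\in\mathbb R^n$ once, and put $b=\operatorname{col}(b_1,b_2)/\sqrt2$. Then $D_1=\frac12ab^\top$ and $w\sim N(0,I-\frac14aa^\top)$.

**Theorem 4.** All these systems satisfy Assumptions 1 and 2 with $\nu=2$ and $\kappa=3$.

(i) If $\varepsilon\le\alpha^2/400$, every $\varepsilon$-optimal gain has $\|L\|\le\alpha/20$ under $\mathbb P_0$ and $\|L\|>\alpha/20$ under $\mathbb P_1$.

(ii) If $\chi:=k(N+k)/n^2\le1$, every polynomial $\phi$ of degree at most $k$ in the data satisfies
$$(\mathbb E_1\phi-\mathbb E_0\phi)^2\le\chi\operatorname{Var}_0\phi .$$

*Proof.* The value of $\nu$ follows from $\frac14+\sqrt3\le2$. The zero gain shows that $I\preceq P^*\preceq\frac43I$, which gives the value of $\kappa$.

(i) Under $\mathbb P_0$ we have $P^*=I$ and $L^*=0$, so (3) gives $\|L\|\le\sqrt\varepsilon$. Under $\mathbb P_1$ we have $\alpha T(P^*)=\gamma bb^\top$ with $\gamma\ge\alpha/4$. Hence $L^*=-\frac\gamma{2+\gamma}b_2b_1^\top$, and (3) gives
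$$\|L\|\ge\alpha/9-\sqrt{4\varepsilon/3}>\alpha/20 .$$

(ii) Fix $a,b$. Given $v$, the variables $a^\top y$ and $b^\top z$ are standard Gaussians with correlation $v/2$. The remaining coordinates are independent standard Gaussians. By Mehler's formula, the likelihood ratio of one transition is
$$\sum_{j\ge0}4^{-j}h_{2j}(a^\top y)\,h_{2j}(b^\top z),$$
where $h_j$ are the orthonormal Hermite polynomials.

Project the likelihood ratio of all the data, minus $1$, onto polynomials of degree at most $k$ in $L^2(\mathbb P_0)$. Let $(a',b')$ be an independent copy of $(a,b)$. Since $\mathbb E_0[h_i(a^\top y)h_j(a'^\top y)]=\mathbf 1_{i=j}(a^\top a')^j$, the squared norm of the projection is
$$\sum_{t=1}^{\lfloor k/4\rfloor}\binom{N+t-1}{t}16^{-t}\,\mathbb E(a^\top a')^{2t}\,\mathbb E(b^\top b')^{2t}.$$
Here $\mathbb E(a^\top a')^{2t}\le(2t-1)!!/n^t\le(t/n)^t$. By convexity, the same bound holds for $b$. The binomial coefficient is at most $(\mathrm e(N+t)/t)^t$. The sum is therefore at most $\sum_{t\ge1}(\mathrm e\chi/64)^t\le\chi$. The Cauchy–Schwarz inequality completes the proof. ∎

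**Remark 4.** For fixed $\alpha$, Theorem 3 and part (i) show that $O(n)$ transitions distinguish the two laws. By part (ii), polynomials of degree $O(\log n)$ do not separate them when $N=o(n^2/\log n)$. Reading this as a barrier for all polynomial-time algorithms requires the low-degree conjecture (Kunisky et al., 2019), which is unproved. The calculation follows the method described there. Hiding a direction by matching low moments is an idea from Diakonikolas et al. (2017).

## 7. Conclusions

Under Assumptions 1 and 2, with independent Gaussian experiments, stochastic LQR with a fixed number of unmeasured multiplicative noises can be learned from a number of transitions linear in the dimension. The minimax rate has been determined for $n\ge2$, $\kappa\ge8$ and small $\varepsilon$. With transitions from rest, an SDP algorithm attains it up to a logarithm and a polynomial in $M$.

The constants and the exponent $32$ in Theorem 2 are far too large for direct use, and no simulation is reported. It remains open whether an efficient algorithm can attain the optimal factor $M^2$. Adaptive experiments and single-trajectory data are not covered.
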